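# Condition Numbers of Toeplitz and Hankel Matrices with Discrete Random Entries

Claude

*Autonomous unpublished manuscript*

**Abstract**

We sample the $2n-1$ defining entries of an $n\times n$ Toeplitz or Hankel matrix independently and uniformly from a set of $M\ge2$ integers in $[-\log n,\log n]$. We prove that, for any fixed $\delta>0$ and large $n$, the condition number is at most $n^{2^{O(\log^*n)}}$ with a probability of at least $1-1/M-\delta$. For random signs this is a nearly polynomial bound with a probability of nearly one half. The bound becomes polynomial, and the probability tends to one, if $M$ is at least some fixed iterated logarithm of $n$ or if that many last columns are deleted. The estimates persist when we add any real matrix of the same structure with polynomially bounded entries. For square matrices of signs we obtain neither a fixed exponent nor a probability tending to one.

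**2020 Math. Subject Classification:** 15B05, 15B52, 60B20, 65F35

**Key Words:** Random Toeplitz matrices, Random Hankel matrices, Condition numbers, Smoothed analysis, Randomized preprocessing

## 1 Discrete Randomization of Structured Matrices

Pivoting destroys Toeplitz and Hankel structure, and Pan, Qian and Zheng [PQZ09] proposed structured randomization in its place. Their analysis of general matrices rests on the good conditioning of Gaussian matrices. In their Section 7 they point out that the corresponding estimates for Toeplitz and Hankel matrices are missing. Their experiments suggest that such matrices are well conditioned and that the values $\pm1$ supply enough randomness. For entries sampled from a finite set $\Delta$, however, their Corollary 2.1 only bounds the probability of exact singularity, and the bound $n/|\Delta|$ is useless for small sets.

How small can the set $\Delta$ be if we want a well conditioned matrix? For matrices with $n^2$ independent entries two values suffice [RV08], even in the presence of a fixed additive term [TV10] (see [SST06] for the Gaussian case). Those proofs rely on independent rows, whereas two adjacent rows of a Toeplitz matrix share all but one of their entries.

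We know of the following work on structured matrices. Gaussian Toeplitz and circulant matrices are studied in [PQ12], and Gaussian circulant multipliers in [PZ17]. Random banded Toeplitz matrices are typically ill conditioned [M26]. The perturbations of [CDDR26] use only $O(n)$ random numbers but are not Toeplitz. For square Toeplitz matrices with entries from a fixed finite set of integers, we know of no published bound better than $n^{O(n)}$, which Cramer's rule gives for every nonsingular matrix of this kind.

Over a field with $M$ elements the answer is classical. A random $n\times(n-d)$ Toeplitz matrix is rank deficient with probability exactly $M^{-d-1}$, whatever $n$ is [D60], [KL96]. We prove a numerical counterpart of this formula. Sample the entries from $M$ integers in $[-\log n,\log n]$ and add any real Toeplitz matrix with polynomially bounded entries. Then, for a fixed $\delta>0$ and large $n$, *the probability that the smallest singular value falls below $n^{-2^{O(\log^*n)}}$ is at most $M^{-d-1}+\delta$.* This includes square matrices of signs. We can also have a fixed exponent, at the price of multiplying $M^{-d-1}$ by an arbitrary fixed iterated logarithm of $n$.

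The proof has two parts. First we show that a discrete random sequence, tested against vectors confined to a narrow set of frequencies, is indistinguishable from a sequence having an independent Gaussian summand. This settles the case where the number of rows exceeds the number of columns by a power of $\log n$. Then we restore the missing columns in stages. We show that an approximate null vector forces the values of certain entries near a corner of the matrix. Each stage reduces the excess of rows, eventually from $m$ to $O(\log m)$, and multiplies the exponent by a constant.

Several tools are borrowed. Bounding logarithmic derivatives of polynomials at random points is the strong anticoncentration of Kane [K14, Lemma 9]. The passage from small entropy increments to approximate invariance is familiar from [KV83]. The smoothing of discrete Gaussians follows [MR07] and [P10]. We combine it with the polynomials of Bloch and Pólya [BP32], in the spirit of sigma-delta quantization [DD03]. Lemma 2.2 is an approximate form of the uniqueness of a short linear recurrence [M69], and Lemma 7.2 selects a vertex of a Newton polygon.

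The paper is organized as follows. Section 2 contains definitions and two simple lemmas, and Section 3 states the main theorem. Section 4 treats Gaussian perturbations, Section 5 extracts a Gaussian summand from a discrete sequence, and Section 6 applies these results to rectangular matrices. Section 7 reduces the excess of rows, and Section 8 completes the proof. Section 9 covers additive preprocessing and the limits of our results.

## 2 Definitions and basic facts

### 2.1 Matrices, polynomials, and logarithms

$\|\cdot\|$ denotes the 2-norm. For a matrix $A$ with at least as many rows as columns, we write $\sigma_{\min}(A)=\min_{\|v\|=1}\|Av\|$ and $\operatorname{cond}A=\|A\|/\sigma_{\min}(A)$.

$\log$ is the natural logarithm, $\log^{(j)}$ is its $j$th iterate, and $\log^*n$ is the least $j$ such that $\log^{(j)}n\le1$. We assume throughout that $n$ is sufficiently large.

We identify a vector $(v_0,v_1,\dots)$ with the polynomial $v=\sum_iv_iz^i$ and write $\|v\|_1=\sum_i|v_i|$. Parseval's identity gives $\|uv\|\le\|v\|\max_{|z|=1}|u(z)|$.

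**Lemma 2.1.** *The quotient $c$ of the division of a polynomial $f$ of degree less than $B$ by $(1-z)^\kappa$ satisfies $\|c\|_1\le B^\kappa\|f\|_1$.*

*Proof.* The quotient of $z^i$ by $1-z$ has 1-norm $i$. Apply this observation $\kappa$ times. □

### 2.2 Toeplitz and Hankel matrices

Reversing the order of rows turns a Toeplitz matrix into a Hankel matrix and keeps its singular values. So we work with Hankel matrices. For a real sequence $h_0,\dots,h_{2n-2}$ and $0\le r<n$, write

$$H_r=(h_{r+i+l})_{i=0,\ l=0}^{n-1,\ n-r-1},\qquad \sigma_r=\sigma_{\min}(H_r),\qquad \varphi_r(f)=\sum_lh_{r+l}f_l .$$

The matrix $H_r$ is obtained from the square matrix $H_0$ by deleting its first $r$ columns. Hence $\sigma_0\le\sigma_1\le\cdots$. We call $r$ the *excess*. The $i$th coordinate of $H_rv$ is $\varphi_r(z^iv)$, and so

$$|\varphi_r(uv)|\le\|u\|\,\|H_rv\|\qquad\text{if }\deg u<n,\ \deg v<n-r. \tag{2.1}$$

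**Lemma 2.2.** *Let two sequences $h$ and $h'$ define matrices $H_r$ and $H'_{r'}$, where $r\ge r'$. Let $v$ and $v'$ have norms at most one and degrees less than $n-r$ and $n-r'$, respectively. Then*

$$\Big|\sum_l(h_{p+l}-h'_{p+l})(vv')_l\Big|\le\|H_rv\|+\|H'_{r'}v'\|\qquad\text{for }r\le p\le r+r'.$$

*Proof.* The sum equals $\varphi_r(v\cdot z^{p-r}v')-\varphi'_{r'}(v'\cdot z^{p-r'}v)$. Both $z^{p-r}v'$ and $z^{p-r'}v$ have degrees less than $n$. Apply (2.1). □

### 2.3 Random sampling

$\Delta$ is a set of $M\ge2$ integers in $[-\log n,\log n]$, which may depend on $n$. *Sampling from $\Delta$* is independent and uniform. We write $h_i=h_i^0+\xi_i$, where $h^0$ is a fixed real sequence and the $\xi_i$ are sampled from $\Delta$. An *outcome* is a value of the sequence $\xi$.

$d_{TV}$ is the total variation distance. Two laws at a distance $\eta$ can be realized by variables that coincide with probability $1-\eta$. We enlarge the probability space whenever such a coupling requires it.

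## 3 Smallest singular values of discrete random Toeplitz and Hankel matrices

**Theorem 3.1.** *Fix $\gamma\ge1$. Let $0\le d<n$ and $A=A^0+X$. Here $A^0$ is a fixed real $n\times(n-d)$ Toeplitz matrix with entries in $[-n^\gamma,n^\gamma]$, and $X$ is a Toeplitz matrix whose defining entries are sampled from a set of $M\ge2$ integers in $[-\log n,\log n]$.*

*a) For every integer $j\ge2$ there are $C$ and $n_0$, depending only on $\gamma$ and $j$, such that for $n\ge n_0$*

$$\Pr\{\sigma_{\min}(A)\le n^{-C}\}\le\frac{\log^{(j)}n}{M^{d+1}}+\frac{C}{\log^{(j)}n}.$$

*b) For every $\delta>0$ there are $C$ and $n_0$, depending only on $\gamma$ and $\delta$, such that for $n\ge n_0$*

$$\Pr\{\sigma_{\min}(A)\le n^{-C\cdot400^{\log^*n}}\}\le\frac1{M^{d+1}}+\delta .$$

*The same estimates hold for Hankel matrices.*

Since $\|A\|\le2n^{\gamma+1}$, these estimates also bound the condition number.

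**Corollary 3.1.** *Fix $j\ge2$ and let $n\to\infty$.*

*a) At least a fraction $1/2-o(1)$ of the $n\times n$ Toeplitz matrices with entries $\pm1$ have condition numbers at most $n^{\log^{(j)}n}$.*

*b) If we delete their last $\lceil\log^{(j)}n\rceil$ columns, then a fraction $1-o(1)$ have condition numbers $n^{O(1)}$.*

*c) If $\log^{(j)}n\le M\le\log n$, then a fraction $1-o(1)$ of the $n\times n$ Toeplitz matrices with entries in $\{1,\dots,M\}$ have condition numbers $n^{O(1)}$.*

*Proof.* Part a) follows from Theorem 3.1b because $400^{\log^*n}=o(\log^{(j)}n)$. Parts b) and c) follow from Theorem 3.1a with $j+1$ in place of $j$. □

## 4 Gaussian perturbations of a Hankel matrix

**Theorem 4.1.** *Let $H=H^0+\varepsilon(g_{i+l})_{i,l=0}^{\nu-1}$, where $H^0$ is a fixed real Hankel matrix, $\varepsilon>0$, and the $g_i$ are independent standard Gaussian variables. Then $\Pr\{\sigma_{\min}(H)\le\tau\}\le16\nu^{9/2}\tau/\varepsilon$ for all $\tau>0$.*

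*Proof.* Write $x=\varepsilon g$. Let $P(x)$ be a nonzero polynomial of degree at most $\nu$ in each variable, and fix all the variables except for $x_i$. If $|\partial_iP|>t|P|$, then $x_i$ lies within $\nu/t$ of one of at most $\nu$ complex roots. Hence

$$\Pr\{|\partial_iP|>t|P|\}\le\nu^2/(\varepsilon t).$$

The polynomial $D(x)=\det H$ is nonzero because it contains the term $\pm x_{\nu-1}^\nu$. Apply the above bound to $D$ and to all its nonzero partial derivatives. Outside an event of probability at most $4\nu^4/(\varepsilon t)$, we obtain $\big|\partial_i\partial_l\log|D|\big|\le2t^2$ for all $i$ and $l$.

Write $G=H^{-1}$, $J_i=\partial_iH$, and $G(z,w)=\sum_{a,b}G_{ab}z^aw^b$. Then $-\partial_i\partial_l\log|D|=\operatorname{trace}(GJ_iGJ_l)$. Since $G$ is symmetric, this trace is the coefficient of $z^iw^l$ in $G(z,w)^2$. Averaging over the torus $|z|=|w|=1$, we deduce that

$$\|G\|^2\le\iint|G(z,w)|^2\le\Big(\iint|G(z,w)|^4\Big)^{1/2}\le4\nu t^2 .$$

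It remains to choose $t=1/(4\sqrt\nu\,\tau)$. □

## 5 A Gaussian summand of a discrete random sequence

In this and the next section we write $\kappa=\lceil\log_2n\rceil$ and $\varepsilon=n^{-2}$.

**Theorem 5.1.** *Let $f=\sum_{i\ge0}\xi_iz^i$ have coefficients sampled from $\Delta$. There are independent real random polynomials $f'$ and $W$, where $W=\sum_{i<2n}W_iz^i$ has independent standard Gaussian coefficients, such that with a probability of at least $1-n^{-4}$*

$$f\equiv f'+\varepsilon W+(1-z)^\kappa c\pmod{z^{2n}}\qquad\text{for some }c\text{ with }\|c\|_1\le\kappa^{40\kappa}.$$

*Proof.* Write $f_1\sim f_2$ if $f_1-f_2\equiv(1-z)^\kappa c\pmod{z^{2n}}$ and $\|c\|_1\le\kappa^{39\kappa}$. We establish three such relations, each outside an event of probability $O(ne^{-\kappa^2/2})$. Write

$$s=\kappa^4,\qquad S=\kappa^5,\qquad b=\kappa^{15},\qquad B=2b^2+1,\qquad N=\lceil2n/B\rceil+\kappa .$$

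Let $\Gamma$ be the law on $\mathbb Z$ with weights proportional to $\exp(-y^2/2s^2)$, and let $\Gamma_S$ be this law conditioned on $[-S,S]$. Then $d_{TV}(\Gamma,\Gamma_S)=O(e^{-\kappa^2/2})$.

*Step 1: discrete Gaussian variables on a sparse grid.* Let $Y_j$ be the residue of $\sum_{i=0}^j\xi_iz^i$ modulo $(1-z)^\kappa$. For $j\le b$ it is defined by $\kappa$ Taylor coefficients at $z=1$, which are integers bounded by $\kappa(b+1)^\kappa$. So its entropy is at most $\kappa^3$. Therefore for some $j$ with $1\le j\le b$ the entropy of $Y_j$ exceeds that of $Y_{j-1}$ by at most $\kappa^{-12}$.

Write $Y_j=\xi_0+Y$. Multiplication by $z$ is invertible modulo $(1-z)^\kappa$, and so $Y$ and $Y_{j-1}$ have the same entropy. Thus the mutual information of $\xi_0$ and $\xi_0+Y$ is at most $\kappa^{-12}$. By Pinsker's inequality, the average of $d_{TV}(\alpha+Y,Y_j)$ over $\alpha\in\Delta$ is at most $\kappa^{-6}$. This distance is at most $3\kappa^{-6}$ for at least two thirds of the elements $\alpha$, hence for at least two of them. Their difference $\beta$ satisfies

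$$1\le|\beta|\le2\kappa,\qquad d_{TV}(Y,Y+\beta)\le6\kappa^{-6}.$$

Let $\pi$ be the law of $Y$ and write $\pi'(y)=\min\pi(y+t\beta)$, where the minimum is over the integers $|t|\le S$. The total mass of $\pi'$ is at least $1-2S\cdot6\kappa^{-6}\ge1/2$. Furthermore $\sum_t\Gamma_S(t)\pi'(y-t\beta)\le\pi(y)$ for all $y$. Consequently we can write

$$Y=Y'+\chi\beta Z,$$

where $\chi\in\{0,1\}$, $\Pr\{\chi=1\}\ge1/2$, and $Z$ has the law $\Gamma_S$ and is independent of $(Y',\chi)$.

The substitution $z\to z^p$ is well defined modulo $(1-z)^\kappa$ and fixes the constants. So the same representation holds for the residue of $\sum_{i=1}^j\xi_{pi}z^{pi}$. Choose $\kappa^2$ primes $p$ in $(b,2b]$. The sets $\{p,2p,\dots,jp\}$ are disjoint and lie in $[0,B)$, and so we obtain $\kappa^2$ independent representations. With a probability of at least $1-2^{-\kappa^2}$ one of them has $\chi=1$. Take the variable $Z$ of the first such representation, or a fresh copy if there is none. It is independent of everything else that contributes to the residue. Outside the exceptional event we have

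$$\sum_{i<B}\xi_iz^i\equiv\rho+\beta Z\pmod{(1-z)^\kappa},$$

where $\rho$ has degree less than $\kappa$ and is independent of $Z$.

Do this independently in $N$ consecutive blocks of length $B$, and bound the quotients by applying Lemma 2.1 to each block minus $\beta Z$. We obtain

$$f\sim f_1+\beta\,\mathbf Z(z^B). \tag{5.1}$$

Here $\mathbf Z$ has $N$ independent coefficients with the law $\Gamma_S$ and is independent of $f_1$. Within the allowed failure probability we replace $\Gamma_S$ by $\Gamma$.

*Step 2: from discrete to continuous variables.* There are $2^{\kappa^3}$ polynomials of degree less than $\kappa^3$ with coefficients $0$ and $1$. They have at most $(\kappa^{3\kappa}+1)^\kappa<2^{\kappa^3}$ residues modulo $(1-z)^\kappa$. Subtract two polynomials with the same residue and divide by $\pm z^i$ for a suitable $i$. This gives an integer polynomial $F$ divisible by $(1-z)^\kappa$, with $F(0)=1$, $\deg F<\kappa^3$, and $\|F\|_1\le\kappa^3$.

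Let $U$ be the matrix of multiplication by $F$ modulo $z^N$. It is an integer unit triangular matrix, and $\|U\|\le\kappa^3$. Write $V=\kappa^2UU^T$, so that $V\preceq s^2I$. Let $g$ be a fresh standard Gaussian vector. Completing the square, we find that the density of $\mathbf Z+\kappa Ug$ at a point $x$ is proportional to

$$\exp\big(-\tfrac12x^T(s^2I+V)^{-1}x\big)\sum_{y\in\mathbb Z^N}\exp\big(-\tfrac12(y-y_x)^T\Sigma^{-1}(y-y_x)\big).$$

Here $\Sigma^{-1}=s^{-2}I+V^{-1}\preceq2V^{-1}$ and $y_x=\Sigma V^{-1}x$. By Poisson summation, the sum over $y$ is independent of $x$ up to a relative error of at most

$$\sum_{w\in\mathbb Z^N\setminus\{0\}}e^{-2\pi^2w^T\Sigma w}\le\sum_{w\in\mathbb Z^N\setminus\{0\}}e^{-\pi^2\kappa^2\|U^Tw\|^2}=O(Ne^{-\pi^2\kappa^2}).$$

The last equation holds because $U^T$ permutes $\mathbb Z^N$.

Hence, within the allowed failure probability, $\mathbf Z+\kappa Ug=sg_1+\kappa Ug_2$ for independent standard Gaussian vectors $g_1$ and $g_2$. We construct them from $\mathbf Z$, $g$, and fresh randomness, so that they are independent of $f_1$. We may also assume that the coordinates of $g$ and $g_2$ are bounded by $\kappa$. Now $\mathbf Z\equiv sg_1+\kappa F\cdot(g_2-g)\pmod{z^N}$. Substitute $z^B$ for $z$ and apply Lemma 2.1 to $F(z^B)$. Since $NB\ge2n$, we obtain

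$$\beta\,\mathbf Z(z^B)\sim\beta s\,g_1(z^B). \tag{5.2}$$

*Step 3: from the grid to all the positions.* Let $i<2n$ and $a=\lfloor i/B\rfloor$. Let $\ell_{i,0},\dots,\ell_{i,\kappa-1}$ be the values at the point $i$ of the Lagrange basis polynomials for the nodes $aB,\dots,(a+\kappa-1)B$. Then $|\ell_{i,e}|\le\binom{\kappa-1}e$. The coefficient sequence of $z^i-\sum_e\ell_{i,e}z^{(a+e)B}$ annihilates all the polynomials of degree less than $\kappa$, and so this difference is divisible by $(1-z)^\kappa$.

These weights define an $N\times2n$ matrix $R$ with $\|R\|\le\sqrt{2n}\,2^{\kappa-1}\le n^2$. By Lemma 2.1,

$$\varepsilon\,(RW)(z^B)\sim\varepsilon W(z)\qquad\text{whenever }\max_i|W_i|\le\kappa. \tag{5.3}$$

For a standard Gaussian vector $W$ the covariance matrix of $\varepsilon RW$ is at most $I$, whereas that of $\beta sg_1$ is at least $I$. So we can write $\beta sg_1=\varepsilon RW+g_3$, where $W$, $g_3$, and $f_1$ are independent. Combine (5.1)–(5.3) and set $f'=f_1+g_3(z^B)$. □

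**Corollary 5.1.** *For $1\le q\le n$, Theorem 5.1 holds with $(1-z^q)^\kappa$ in place of $(1-z)^\kappa$, with the bound $\|c\|_1\le q\kappa^{40\kappa}$, and with a probability of at least $1-n^{-3}$.*

*Proof.* Apply the theorem independently to each class of indices modulo $q$. □

## 6 Matrices with a polylogarithmic excess

The term $(1-z^q)^\kappa c$ has almost no effect on vectors concentrated at the frequencies where $z^q$ is close to one. Next we show that a short filter produces such a vector from any given one.

**Lemma 6.1.** *Write $Q=\kappa^{42}$ and $D=\kappa Q^2$. For every polynomial $v$ of norm one there are an integer $q$ with $1\le q\le Q$ and a complex polynomial $u$ of degree at most $2D$ such that $\|uv\|\ge1/Q$ and*

$$|u(z)|\le1,\qquad|(1-z^q)^\kappa u(z)|\le(C/Q)^\kappa\qquad\text{for }|z|=1.$$

*Here $C$ is an absolute constant.*

*Proof.* By Dirichlet's approximation theorem, we can partition the circle into measurable sets $E_1,\dots,E_Q$ such that $|1-e^{\sqrt{-1}\,q\theta}|\le2\pi/Q$ for $\theta\in E_q$. Let $K(\psi)$ be the multiple of $(\sin(Q^2\psi/2)/\sin(\psi/2))^{2\kappa}$ having mean value one. It is a nonnegative trigonometric polynomial of degree less than $D$.

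The polynomials $u_q=z^D(1_{E_q}*K)$ are bounded by one on the circle and sum to $z^D$. So $\|u_qv\|\ge1/Q$ for some $q$.

For $|\psi|\le\pi$ the ratio of the sines is at most $\min\{Q^2,\pi/|\psi|\}$ in absolute value, and it is at least $2Q^2/\pi$ for $|\psi|\le\pi/Q^2$. Therefore

$$K(\psi)\le Q^2(\pi/2)^{2\kappa}\min\{1,\pi/(Q^2|\psi|)\}^{2\kappa}.$$

If $\theta-\psi\in E_q$, then $|1-e^{\sqrt{-1}\,q\theta}|\le(2\pi+Q^2|\psi|)/Q$. Consequently, on the circle,

$$|(1-z^q)^\kappa u_q|\le\frac{Q^{-\kappa}}{2\pi}\int_{-\pi}^\pi K(\psi)(2\pi+Q^2|\psi|)^\kappa\,d\psi\le(C/Q)^\kappa.\qquad□$$

**Theorem 6.1.** *For $r=4D=4\kappa^{85}$ and every real sequence $h^0$, we have $\Pr\{\sigma_r\le n^{-8}\}\le1/n$.*

*Proof.* Write $\nu=n-2D$ and let $H$ be the square matrix $(h_{r+i+l})_{i,l=0}^{\nu-1}$. Suppose $\|v\|=1$ and $\|H_rv\|\le n^{-8}$. Take $q$ and $u$ from Lemma 6.1 and write $w=uv$, so that $\deg w<\nu$. For $i<\nu$ we have $(Hw)_i=\sum_lu_l(H_rv)_{i+l}$. Hence

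$$\|Hw\|\le n^{-8},\qquad\|w\|\ge1/Q,\qquad\|(1-z^q)^\kappa w\|\le(C/Q)^\kappa. \tag{6.1}$$

Fix $q$ and apply Corollary 5.1 to the sequence $\xi_r,\xi_{r+1},\dots$, extended by further independent samples. Outside an event of probability $n^{-3}$ we have $H=\widetilde H+E$. Conditionally on $f'$, the matrix $\widetilde H$ satisfies the assumptions of Theorem 4.1. The Hankel matrix $E$ is defined by the coefficients of $(1-z^q)^\kappa c$.

The $i$th coordinate of $Ew$ is the bilinear pairing of the coefficient sequences of $c$ and $(1-z^{-q})^\kappa z^iw$. So its absolute value is at most $Q\kappa^{40\kappa}(C/Q)^\kappa\le\kappa^{-\kappa}$. Thus (6.1) implies that $\sigma_{\min}(\widetilde H)\le2Qn^{-8}$, which has a probability of at most $32Qn^{-3/2}$ by Theorem 4.1. Sum over $q\le Q$. □

## 7 Reduction of the excess

Hereafter $L\ge4\log n$ is any number such that $\|H_0\|\le e^{L/4}$ for all outcomes. We assume that $0\le r\le m$ and $1\le m\le(\log n)^{86}$. Our goal is to pass from the bound $\sigma_m\ge e^{-L/4}$ to the bound $\sigma_r>e^{-100L}$. The estimates are uniform in $L$.

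### 7.1 Approximate null vectors near the corner

**Lemma 7.1.** *If $\sigma_m\ge e^{-L/4}$, $\|v\|=1$, and $\|H_rv\|\le e^{-L}$, then $|v_i|\ge e^{-L}$ for some $i<m$.*

*Proof.* Otherwise $v=v'+z^{m-r}v''$, where $\deg v'<m-r$, $\|v'\|\le\sqrt m\,e^{-L}\le e^{-7L/8}$, and $\|v''\|\ge1/2$. Since $H_mv''=H_rv-H_rv'$, this gives $e^{-L/4}/2\le e^{-L}+e^{-5L/8}$, which is false. □

For $0\le k<2m$ write

$$\Lambda=L/m^2,\qquad\lambda_k=20L/m-2\Lambda k\in[16L/m,\ 20L/m].$$

**Definition 7.1.** A vector $v$ *has center $k$* if there is $\alpha\ge e^{-21L}$ such that the numbers $a_i=v_ie^{-\lambda_ki}/\alpha$ satisfy

$$|a_k|=1,\qquad|a_i|\le e^{-\Lambda(i-k)^2}\qquad\text{for }0\le i<8m.$$

We call $a=\sum_{i<8m}a_iz^i$ its *profile*. $\mathcal B_k$ is the set of the outcomes for which some unit vector $v$ with $\|H_rv\|\le e^{-100L}$ has center $k$. We fix one such vector for every outcome in $\mathcal B_k$.

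**Lemma 7.2.** *Every outcome with $\sigma_m\ge e^{-L/4}$ and $\sigma_r\le e^{-100L}$ lies in $\mathcal B_k$ for some $k<2m$.*

*Proof.* Take a unit vector $v$ with $\|H_rv\|=\sigma_r$. Let $k$ maximize

$$\Phi(i)=\log|v_i|-20Li/m+\Lambda i^2\qquad\text{over }0\le i<8m.$$

Lemma 7.1 gives $\Phi(k)\ge-21L$, whereas $\Phi(i)\le-36L$ for $2m\le i<8m$. Hence $k<2m$. The inequality $\Phi(i)\le\Phi(k)$ reads

$$\log|v_i|-\log|v_k|\le\lambda_k(i-k)-\Lambda(i-k)^2.$$

Finally $\alpha=|v_k|e^{-\lambda_kk}$ satisfies $\log\alpha=\Phi(k)+\Lambda k^2\ge-21L$. □

**Lemma 7.3.** *Let $\xi,\xi'\in\mathcal B_k$ have profiles $a$ and $a'$ and agree at all the positions greater than $r+J$, where $0\le J\le5m$. Write $\lambda=\lambda_k$ and*

$$y(z)=\sum_{u=0}^J(\xi_{r+J-u}-\xi'_{r+J-u})\,e^{-\lambda u}z^u .$$

*Then $|(yaa')_l|\le2e^{-58L}$ for all $l\ge0$ with $J-r\le l\le J$.*

*Proof.* Apply Lemma 2.2 with $r'=r$ and $p=r+J-l$. The sum in that lemma involves only coefficients of $vv'$ of degrees at most $l<8m$, and it equals $\alpha\alpha'e^{\lambda l}(yaa')_l$. Its absolute value is at most $2e^{-100L}$, while $\alpha\alpha'e^{\lambda l}\ge e^{-42L}$. □

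### 7.2 From a power of the logarithm to a smaller power

**Theorem 7.1.** *Let $(\log n)^{1/4}\le m\le(\log n)^{86}$, $w=\lceil m^{1-1/344}\rceil$, and $r=2w$. Then*

$$\Pr\{\sigma_m\ge e^{-L/4},\ \sigma_r\le e^{-100L}\}\le1/\log n .$$

*Proof.* Write $\Theta=\Lambda w^2$, so that $(\log n)^{1/2}\le\Theta\le L$. A profile $a$ has norm at least one and degree less than $8m$. Hence $|a(\zeta)|\ge1$ for some $8m$th root of unity $\zeta$. By Lemma 7.2, our event is covered by $16m^2$ classes of outcomes, indexed by the pairs $(k,\zeta)$.

Fix a class and write $J=2k+w$ and $\lambda=\lambda_k$. Let two of its outcomes agree beyond the position $r+J$. Lemma 7.3 bounds the coefficients of $yaa'$ of degrees $l$ with $|l-2k|\le w$. In every term $y_ua_ia'_{i'}$ of any other degree, one of $u$, $|i-k|$, and $|i'-k|$ exceeds $w/3$. Since $\lambda\ge\Lambda w$, such a term has absolute value at most $2(\log n)e^{-\Theta/9}$. There are $O(m^3)$ terms, and so

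$$|y(\zeta)|\le|y(\zeta)a(\zeta)a'(\zeta)|\le e^{-\Theta/10}. \tag{7.1}$$

Write $t=\lceil(\log\log n)^2\rceil$ and $g=\lceil\log(8\log n)/\lambda\rceil$. We have $\lambda/\Theta\le20m/w^2\le20(\log n)^{-1/8}$. Therefore

$$\lambda tg\le t\lambda+t\log(8\log n)\le\Theta/20,$$

and in particular $tg\le w\le J$.

Suppose two distinct outcomes of the class differ only at positions $r+J-u$ with $u\in\{0,g,\dots,(t-1)g\}$. A nonzero difference of two entries has absolute value between $1$ and $2\log n$, and $e^{-\lambda g}\le1/(8\log n)$. So the first nonzero term of $y(\zeta)$ dominates the others, and $|y(\zeta)|\ge e^{-\Theta/20}/2$. This contradicts (7.1).

Hence, given all the other entries, at most one choice of these $t$ entries puts the outcome into the class. The total probability is at most $16m^22^{-t}\le1/\log n$. □

### 7.3 From a small excess to its logarithm

**Theorem 7.2.** *Let $0\le r\le m\le(\log n)^{1/4}$. Then*

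$$\Pr\{\sigma_m\ge e^{-L/4},\ \sigma_r\le e^{-100L}\}\le2m\,M^{-r-1}.$$

*Proof.* Now $\lambda_k\ge\Lambda\ge(\log n)^{1/2}$. Suppose the last position at which two outcomes of $\mathcal B_k$ differ is $r+J$, where $2k\le J\le2k+r$. By Lemma 7.3 we have $|(yaa')_{2k}|\le2e^{-58L}$.

This coefficient contains the term $y_0a_ka'_k$, of absolute value at least one. It contains at most $(8m)^2$ other terms, each of absolute value at most $2(\log n)e^{-\Lambda}$. We arrive at a contradiction.

Thus within $\mathcal B_k$ the $r+1$ entries at the positions $r+2k,\dots,2r+2k$ are determined by the entries at the greater positions. So $\Pr(\mathcal B_k)\le M^{-r-1}$. Apply Lemma 7.2. □

## 8 The last columns and the proof of the main theorem

The factor $2m$ in Theorem 7.2 makes its bound trivial for square matrices of signs. Next we remove this factor, at the price of an exponent depending on $m$.

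**Theorem 8.1.** *Let $0\le d\le m$ and $1\le m\le(\log n)^{1/4}$. Then*

$$\Pr\{\sigma_m\ge e^{-L/4},\ \sigma_d\le\exp(-3^{m^2}L)\}\le M^{-d-1}+1/m .$$

*Proof.* Write $\theta_t=\exp(-3^tL)$. For every outcome in the event fix a unit vector $v$ with $\|H_dv\|\le\theta_{m^2}$. The numbers $|v_0|,\dots,|v_{m-1}|$ meet at most $m$ of the $m^2$ disjoint intervals $[\theta_{t+1},\theta_t)$ with $0\le t<m^2$. So there is a fixed $t$ whose interval is met with a probability of at most $1/m$. Discard those outcomes, let $\mathcal S$ denote the set of the remaining ones, and write $\theta=\theta_t$.

For $\xi\in\mathcal S$ let $k=k(\xi)$ be the least index with $|v_k|\ge\theta$. Lemma 7.1 gives $k<m$, and all the preceding coordinates are less than $\theta^3$ in absolute value. Delete them and write $\tilde v=\sum_{i\ge k}v_iz^{i-k}$. Then

$$\|\tilde v\|\le1,\qquad|\tilde v_0|\ge\theta,\qquad\|H_{d+k}\tilde v\|\le\theta^3(1+\sqrt m\,e^{L/4})\le\theta^{5/2}.$$

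Let $\xi,\xi'\in\mathcal S$ and $k(\xi')\le k(\xi)=k$. We claim that *the last position $p$ at which $\xi$ and $\xi'$ differ does not lie in $[d+k,\,2d+k]$.* Otherwise apply Lemma 2.2 with $r=d+k$ and $r'=d+k(\xi')$. The sum in that lemma has the single term $(\xi_p-\xi'_p)\tilde v_0\tilde v'_0$. This gives $\theta^2\le2\theta^{5/2}$, which is false.

Let $\mathcal C(\xi)$ be the set of all the outcomes that agree with $\xi\in\mathcal S$ beyond the position $2d+k(\xi)$. Any two such sets are nested or disjoint, and so the maximal ones are disjoint and cover $\mathcal S$.

Suppose $\mathcal C(\xi)$ is maximal and $\xi'\in\mathcal S\cap\mathcal C(\xi)$. Then $k(\xi')\le k(\xi)$, for otherwise $\mathcal C(\xi')$ would properly contain $\mathcal C(\xi)$. By the claim, $\xi'$ also agrees with $\xi$ at the $d+1$ positions $d+k(\xi),\dots,2d+k(\xi)$. Hence

$$\Pr(\mathcal S\cap\mathcal C(\xi))\le M^{-d-1}\Pr(\mathcal C(\xi)).$$

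Sum over the maximal sets and obtain $\Pr(\mathcal S)\le M^{-d-1}$. □

*Proof of Theorem 3.1.* Reverse the rows of $A$ if it is a Toeplitz matrix, and put $d$ further sampled entries in front of its defining sequence. Then $A$ becomes the matrix $H_d$.

Start with $L=4(\gamma+8)\log n$ and $m=4\kappa^{85}\le(\log n)^{86}$. By Theorem 6.1, the bound $\sigma_m\ge e^{-L/4}$ fails with a probability of at most $1/n$. Every application of Theorem 7.1 or 7.2 reproduces this bound with $r$ in place of $m$ and $400L$ in place of $L$, outside the event estimated in that theorem.

An application of Theorem 7.1 replaces $m$ by at most $m^{1-1/400}$. So a bounded number of applications, together with the monotonicity of $\sigma_m$, bring us to $m_1=\lfloor(\log n)^{1/4}\rfloor$. At this point $L=O(\gamma\log n)$ and the failure probability is $O(1/\log n)$.

Next write $m_{i+1}=\lceil2\log_2m_i\rceil$. By Theorem 7.2, the passage from $m_i$ to $m_{i+1}$ fails with a probability of at most $1/m_i$.

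a) For every fixed $i\ge2$ the number $m_i$ has the order of $\log^{(i)}n$. So we reach $m=m_{j+1}\le\frac12\log^{(j)}n$ with $L=O(400^j\gamma\log n)$ and with a failure probability of order at most $1/\log^{(j)}n$. If $d\ge m$, then $\sigma_d\ge\sigma_m$, and we are done. Otherwise apply Theorem 7.2 once more, with $r=d$.

b) Write $\mu=\max\{400,\lceil4/\delta\rceil\}$ and assume that $m_1\ge\mu$. Continue the passages until $m_i\le\mu$.

If $m_i\le4x$ and $x\ge100$, then $m_{i+1}\le2\log_2x+5\le4\log x$. By induction, $m_i\le4\log^{(i)}n$ until we stop, and so we make at most $\log^*n$ passages. Each of them at least halves $m_i$, and so their failure probabilities sum to at most $2/\mu$. The earlier stages contribute at most $1/\mu$ for large $n$.

Thus $\sigma_\mu\ge e^{-L/4}$ for $L=O(400^{\log^*n}\gamma\log n)$, outside an event of probability at most $3/\mu$. If $d\ge\mu$, we are done. Otherwise apply Theorem 8.1 with $m=\mu$. This multiplies the exponent by the constant $3^{\mu^2}$ and adds $M^{-d-1}+1/\mu$ to the failure probability. □

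## 9 Structured additive preprocessing. Limits of the results

Theorem 3.1 supports a perturbation that keeps the Toeplitz or Hankel structure intact and uses one random bit per diagonal.

**Corollary 9.1.** *Fix $\gamma\ge1$ and $\delta>0$. Let $T$ be a real $n\times n$ Toeplitz matrix with entries in $[-1,1]$, possibly singular, and let $n^{-\gamma}\le\eta\le1$. Let $X$ be a Toeplitz matrix of independent uniform signs. Then, for large $n$, we have $\operatorname{cond}(T+\eta X)\le n^{2^{O(\log^*n)}}$ with a probability of at least $1/2-\delta$.*

*Proof.* Apply Theorem 3.1b to $A^0=T/\eta$ with $d=0$. □

**Remark 9.1.** A few more random bits in one corner give a fixed exponent and a probability tending to one. Fix $j\ge2$. Sample the $\lceil2\log^{(j)}n\rceil$ diagonals of $X$ nearest to one of its two off-diagonal corners from $\{1,\dots,\lceil\log^{(j)}n\rceil^2\}$, and keep signs elsewhere. Theorem 6.1 does not involve these entries. The proofs of Theorems 7.1 and 7.2 use only independence, integrality, the bound $\log n$, and the largest probability of a single value. The last application of Theorem 7.2, with $r=0$, forces an entry in this corner. So the proof of Theorem 3.1a gives $\operatorname{cond}(T+\eta X)=n^{O(1)}$ with probability $1-O(1/\log^{(j)}n)$.

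**Remark 9.2.** As with general matrices [TV10], the exponent must depend on $\gamma$. Let $\Delta=\{-1,1\}$, $h_0^0=-1$, $h_n^0=n^\gamma$, and $h_i^0=0$ otherwise. Let $v$ be the polynomial $1-n^{-\gamma}\sum_{i=1}^{n-1}\xi_iz^{n-i}$. If $\xi_0=1$, then $\|H_0v\|\le n^{3/2-\gamma}$. So $\sigma_0\le n^{3/2-\gamma}$ with a probability of at least $1/2$.

**Remark 9.3.** We expect that square Toeplitz matrices of signs have polynomial condition numbers with a probability tending to one, but we have not proved this. The factor $400^{\log^*n}$ comes from the union bound over the centers in Theorem 7.2. The term $1/M$ arises because Theorem 8.1 forces only one entry when $d=0$.

Our estimates are asymptotic, and their constants are far too large for practical use. They concern a single matrix. They do not cover all its leading blocks simultaneously, or its products with fixed matrices.
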